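\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kt}{\tilde{\mathbf{K}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\fh}{\hat{f}^{\lambda}}
\newcommand{\ft}{\tilde{f}^{\lambda}}
\newcommand{\dK}{d_{\mathbf{K}}^{\lambda}}
\newcommand{\dl}{d_{\tilde{l}}}

\title{An Elementary Risk Analysis of Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features replace a kernel method with a linear method on a small number of randomly drawn functions. The main theorem of Li, Ton, Oglic and Sejdinovic states how many features ridge regression needs when the sampling density dominates the empirical ridge leverage function. Its proof rests on an intrinsic dimension matrix Bernstein inequality and on Rademacher complexity. We give a short, self-contained proof that uses neither, with the same number of features and the same leading term $4\lambda$ in the risk. The approximation error is bounded by expanding a matrix exponential and applying the triangle inequality. The estimation error is bounded by a variance computation, which also accounts for the dependence of the features on the training sample. The only tail bound in the proof is Markov's inequality.
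\end{abstract}

\noindent\textbf{Keywords:} Kernel methods, random Fourier features, kernel ridge regression, ridge leverage scores, moment method.

\section{Introduction}

Kernel ridge regression has well understood statistical guarantees \citep{caponnetto}, but on $n$ examples it requires solving an $n\times n$ linear system. The random Fourier features (RFF) of \citet{rahimi07} reduce this cost by writing the kernel as an integral and keeping $s$ random samples of the integrand. The basic question is how small $s$ can be before the learning risk deteriorates.

The first risk bounds, due to \citet{rahimi09}, need order $n$ features for the rate $\mathcal{O}(1/\sqrt n)$. For the squared error loss, \citet{rudi} lower this to order $\sqrt n\log n$. \citet{bach} and \citet{avron} show that sampling by ridge leverage scores ties $s$ to the effective dimension of the problem. \citet[Theorem~1]{li} give a single risk bound for all sampling densities that dominate the empirical leverage function, and this is the theorem we prove here. Their argument has four components. A matrix Bernstein inequality with intrinsic dimension \citep[Chapter~7]{tropp}, derived from Lieb's concavity theorem, compares the exact and approximate Gram matrices. A ridge calculation turns the comparison into an approximation bound. A further lemma treats a cross term involving the exact kernel estimator. Finally, Rademacher complexity bounds and the contraction principle are applied in two function spaces.

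Later work on empirical leverage scores relies on the same kind of spectral approximation \citep{shahrampour} or adapts the same framework \citep{ma}. The closest elementary analyses known to us cover other settings. \citet{lanthaler} avoid matrix concentration, and even remove the logarithm of the effective dimension, but they treat bounded, data-independent features with $s\gtrsim1/\lambda$ and $n\gtrsim1/\lambda^2$, where $\lambda$ is the regularization parameter. \citet{mourtada} analyze ordinary ridge regression in expectation by exchangeability, with a sample size requirement of order $1/\lambda$. Neither result reaches leverage sampling, where $s$ may stay bounded as $\lambda\to0$.

Our proof simplifies the analysis in three ways.
\begin{itemize}
\item The matrix Bernstein inequality is replaced by a term-by-term bound on the exponential series. A factor that occurs once in a product is averaged, and every other factor is bounded by its norm. After a scalar shift of the summands, this estimate is already strong enough for the constants in the theorem.
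\item Rademacher complexity is replaced by the variance of a sample mean. The importance weights cancel the sampling density, so the computation is valid even though that density depends on the data.
\item The cross-term lemma is not needed, because we compare directly with the best hypothesis in the kernel space. As a result, the excess risk of the exact kernel estimator also drops out of the bound.
\end{itemize}

Several ingredients are borrowed. Applying Markov's inequality to a trace exponential is the method of \citet{ahlswede}, and intrinsic dimension versions are due to \citet{hsu} and \citet{minsker}. Singling out the letters that occur once in a word is a classical device of the moment method \citep{broder,alon}. It is known that least squares needs only the lower spectral tail \citep{oliveira}. Our normalization of the Gram matrix and the ridge calculation follow \citet{bach}, \citet{avron} and \citet{li}. Testing the empirical objective on an approximation of the target is the strategy of \citet{rahimi09} and \citet{lanthaler}, and the orthogonality of the optimal residual to the features is used by \citet{rudi}. We are not aware of an earlier use of the shifted series bound, or of our treatment of the data-dependent features.

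\section{Background}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ for the positive semidefinite order.

\subsection{Supervised Learning with Kernels}

Let $S=\{(x_j,y_j)\}_{j=1}^n$ be an independent sample from a distribution $P$ on $\mathcal X\times\mathbb R$, and let $Y=(y_1,\dots,y_n)^T$. For a function of $(x,y)$, the symbols $\E$ and $\E_n$ denote its integral under $P$ and its average over $S$. With $l_f=(y-f(x))^2$, the learning risk of $f$ is $\E(l_f)$. We write $\mathbf f=(f(x_1),\dots,f(x_n))^T$.

Let $k$ be a kernel with reproducing kernel Hilbert space $\HH$ and Gram matrix $\K\neq0$. For $\lambda>0$, the kernel ridge regression estimator is
\[
\fh=\sum_{j=1}^n\alpha_jk(x_j,\cdot),\qquad \alpha=(\K+n\lambda\I)^{-1}Y,\qquad \|\fh\|_\HH^2=\alpha^T\K\alpha .
\]

\subsection{Random Fourier Features}

We consider kernels of the form
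\begin{equation}\label{eq:kernel}
k(x,x')=\int_{\mathcal V}z(v,x)z(v,x')\,p(v)\,dv,
\end{equation}
where $z$ is measurable and $p$ is a probability density. By Bochner's theorem, these include the continuous shift-invariant kernels on Euclidean space. With $\mathbf z_v=(z(v,x_1),\dots,z(v,x_n))^T$, the ridge leverage function and the effective dimension are
\[
l_\lambda(v)=p(v)\,\mathbf z_v^T(\K+n\lambda\I)^{-1}\mathbf z_v,\qquad
\dK=\int l_\lambda(v)\,dv=\Tr\big[\K(\K+n\lambda\I)^{-1}\big].
\]

Given $S$, draw $v_1,\dots,v_s$ independently from a density $q$. Both $q$ and $s\geq1$ may depend measurably on $S$. We write $\E_v$ for the expectation over these draws given $S$, and $\E_S$ for the expectation over $S$. The importance weight $w=p/q$ satisfies
\begin{equation}\label{eq:weights}
\E_v\big[w(v_i)F(v_i)\big]=\int_{\{q>0\}}F(v)p(v)\,dv\ \leq\ \int F(v)p(v)\,dv\qquad\text{for all }F\geq0 .
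\end{equation}
Define the feature map $\phi(x)=\big(\sqrt{w(v_i)/s}\;z(v_i,x)\big)_{i=1}^s$. Let $\Phi$ be the $n\times s$ matrix with rows $\phi(x_j)^T$, and put $\Kt=\Phi\Phi^T$. The random feature estimator is $\ft=\tilde\theta^T\phi$, where
\begin{equation}\label{eq:ridge}
\tilde\theta=\argmin_{\theta\in\mathbb R^s}\ \Big\{\E_n\big(y-\theta^T\phi(x)\big)^2+\lambda\|\theta\|^2\Big\}=\Phi^T(\Kt+n\lambda\I)^{-1}Y .
\end{equation}
This is the estimator $\tilde f^\lambda_\beta$ of \citet{li}, with $\tilde\theta=\sqrt s\,\beta_\lambda$. Since $\tilde\theta$ is the shortest vector representing $\ft$, its length is the norm of $\ft$ in the space $\tilde\HH$ with kernel $\phi(x)^T\phi(x')$.

\section{Theoretical Analysis}

We work under the following assumptions, all of which are made by \citet{li}.
\begin{enumerate}
\item The risk attains its minimum over $\HH$ at a function $\fH$, and $\|\fH\|_\HH\leq1$.
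\item The kernel has the form \eqref{eq:kernel} with $|z(v,x)|\leq z_0$.
\item The labels satisfy $|y|\leq y_0$.
\item At least one of the bounds $\|\ft\|_{\tilde\HH}\leq\sqrt2$ and $\|\fh\|_\HH\leq1$ holds.
\end{enumerate}
In that paper all estimators are assumed to have bounded norm (Section~2.1), and the proof uses both bounds in Assumption~4. It is also assumed there that $n\lambda\leq\|\K\|$, which we do not need. The regression function is not required to lie in $\HH$.

\subsection{Learning with the Squared Error Loss}

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 hold. Let $\tilde l\geq l_\lambda$ be measurable with $\dl=\int\tilde l(v)\,dv<\infty$, and draw the features from $q=\tilde l/\dl$. Fix $\delta\in(0,1)$, and put $\kappa=y_0^2+2z_0^2$ and $\varepsilon=3\kappa/(\delta\sqrt n)$. If
\begin{equation}\label{eq:s}
s\ \geq\ 5\dl\log\frac{16\dK}{\delta},
\end{equation}
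then, with probability at least $1-\delta$ over the sample and the features,
\begin{align}
\E(l_{\ft})-\E(l_{\fH})&\ \leq\ 4\lambda+7\varepsilon+(\varepsilon-\lambda)\|\ft\|_{\tilde\HH}^2,\label{eq:risk}\\
\|\ft\|_{\tilde\HH}&\ \leq\ 4\delta^{-1/2}\|\fh\|_\HH.\label{eq:norm}
\end{align}
In particular, under Assumption 4,
\begin{equation}\label{eq:li}
\E(l_{\ft})-\E(l_{\fH})\ \leq\ 4\lambda+\mathcal O\Big(\frac1{\sqrt n}\Big)+\E(l_{\fh})-\E(l_{\fH}),
\end{equation}
where the implied constant depends only on $y_0$, $z_0$ and $\delta$.
\end{theorem}

Inequality \eqref{eq:li} is Theorem~1 of \citet{li}. It follows from \eqref{eq:risk} and \eqref{eq:norm} by the substitutions in Table~\ref{tab:bounds}, since $\E(l_{\fh})-\E(l_{\fH})\geq0$. The last row of the table shows that the choice $\lambda=\varepsilon$ gives the rate $\mathcal O(1/\sqrt n)$ with no assumption on either estimator.

\begin{table}[ht]
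\centering
\begin{tabular}{ll}
\toprule
\textsc{condition} & \textsc{bound on the excess risk}\\
\midrule
$\|\ft\|_{\tilde\HH}\leq\sqrt2$ & $4\lambda+9\varepsilon$\\
$\|\fh\|_{\HH}\leq1$ & $4\lambda+(7+16/\delta)\,\varepsilon$\\
$\lambda\geq\varepsilon$ & $4\lambda+7\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Consequences of \eqref{eq:risk} and \eqref{eq:norm}. Each condition suffices on its own.}\label{tab:bounds}
\end{table}

The two standard sampling schemes are special cases.

\begin{corollary}[Leverage weighted RFF]
For $q=l_\lambda/\dK$, the conclusions of Theorem~\ref{thm:main} hold when $s\geq5\dK\log(16\dK/\delta)$.
\end{corollary}
\begin{proof}
Take $\tilde l=l_\lambda$.
\end{proof}

\begin{corollary}[Plain RFF]
For $q=p$, the conclusions of Theorem~\ref{thm:main} hold when $s\geq5(z_0^2/\lambda)\log(16\dK/\delta)$.
\end{corollary}
\begin{proof}
We have $l_\lambda(v)\leq p(v)\|\mathbf z_v\|^2/(n\lambda)\leq p(v)z_0^2/\lambda$. Take $\tilde l=pz_0^2/\lambda$.
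\end{proof}

\paragraph{Remark.} The statement in \citet{li} leaves the dependence of the $\mathcal O(1/\sqrt n)$ term on $\delta$ implicit, while the proof there displays a factor $\sqrt{\log(2/\delta)}$. Our argument gives this dependence for plain RFF. For leverage weighted RFF it is false in general, because the weights are unbounded: the constant must grow like $1/\delta$, up to logarithmic factors. Both facts are proved in Appendix~\ref{app:delta}, which is not used elsewhere.

\section{Proof of Theorem \ref{thm:main}}

We need two lemmas, both stated under the hypotheses of the theorem. The first controls the approximation error on the sample and is proved in Appendices~\ref{app:exp} and~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Given $S$, the following holds with probability at least $1-\delta/12$. For every $f\in\HH$, the vector $\theta_f=\Phi^T(\Kt+n\lambda\I)^{-1}\mathbf f$ satisfies
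\[
\E_n\big(f-\theta_f^T\phi\big)^2+\lambda\|\theta_f\|^2\leq4\lambda\|f\|_\HH^2,\qquad\text{and hence}\qquad\|\theta_f\|\leq2\|f\|_\HH .
\]
\end{lemma}

Every loss that occurs below is a quadratic form in $\psi(x,y)=(y,\fH(x),\phi(x))\in\mathbb R^{s+2}$. One matrix therefore controls all the estimation errors. The second lemma bounds it and is proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
The matrix $\Delta=\E(\psi\psi^T)-\E_n(\psi\psi^T)$ satisfies $\E_S\E_v\|\Delta\|\leq2\kappa/\sqrt n$.
\end{lemma}

We also use that $\E_v\Kt=\K$. This holds because $q(v)=0$ forces $l_\lambda(v)=0$, and hence $p(v)\mathbf z_v\mathbf z_v^T=0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\E_v\|\Phi^T\alpha\|^2=\alpha^T\K\alpha=\|\fh\|_\HH^2$. By Markov's inequality and the two lemmas, outside an event of probability at most $\frac{\delta}{12}+\frac{2\delta}{3}+\frac{\delta}{4}=\delta$, the conclusion of Lemma~\ref{lem:approx} holds together with
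\[
\|\Delta\|\leq\varepsilon\qquad\text{and}\qquad\|\Phi^T\alpha\|\leq2\delta^{-1/2}\|\fh\|_\HH .
\]

\emph{Orthogonality.} Since $\fH$ minimizes the risk over a linear space, $\E[(y-\fH)f]=0$ for all $f\in\HH$. Take $f=k(\cdot,x')$, multiply by $y'-\fH(x')$, and integrate over $(x',y')\sim P$. By \eqref{eq:kernel} and Fubini's theorem,
\[
\int\big(\E[(y-\fH(x))\,z(v,x)]\big)^2p(v)\,dv=0 .
\]
By \eqref{eq:weights}, it follows that $\E[(y-\fH)\phi]=0$ almost surely.

\emph{Proof of \eqref{eq:risk}.} Let $\theta=\theta_{\fH}$ and $g=\theta^T\phi$, so that $\|\theta\|\leq2$. Write
\[
l_g=(\fH-g)^2+r,\qquad r=(y-\fH)(y+\fH-2g).
\]
Since $r=l_{\fH}+2(y-\fH)(\fH-g)$, orthogonality gives $\E(r)=\E(l_{\fH})$. The two factors of $r$ are linear forms in $\psi$ with coefficients $(1,-1,0)$ and $(1,1,-2\theta)$. Hence $\E_n(r)-\E(r)\leq\sqrt2\sqrt{18}\,\varepsilon=6\varepsilon$. The minimality of $\tilde\theta$ and Lemma~\ref{lem:approx} now yield
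\[
\E_n(l_{\ft})+\lambda\|\tilde\theta\|^2\ \leq\ \E_n(l_g)+\lambda\|\theta\|^2\ \leq\ 4\lambda+\E(l_{\fH})+6\varepsilon .
\]
Similarly, $y-\ft$ has coefficients $(1,0,-\tilde\theta)$, so $\E(l_{\ft})\leq\E_n(l_{\ft})+\varepsilon(1+\|\tilde\theta\|^2)$. The last two inequalities give \eqref{eq:risk}.

\emph{Proof of \eqref{eq:norm}.} Substitute $Y=\K\alpha+n\lambda\alpha$ in \eqref{eq:ridge}. As $\K\alpha$ is the vector of values of $\fh$,
\[
\tilde\theta=\theta_{\fh}+n\lambda(\Phi^T\Phi+n\lambda\I)^{-1}\Phi^T\alpha .
\]
Therefore $\|\tilde\theta\|\leq2\|\fh\|_\HH+\|\Phi^T\alpha\|\leq4\delta^{-1/2}\|\fh\|_\HH$.
\end{proof}

\section{Discussion}

The worst case risk bound for ridge regression with random features follows from a power series estimate and a variance computation. The first suffices because only a lower bound on $\Kt$ is needed, and a single feature can push $\Kt$ far above its mean but only slightly below it. The second suffices because the loss is quadratic.

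The argument also bypasses two steps of \citet{li} that need further justification. The proof of their cross-term lemma (Lemma~7) removes a matrix $M$ from a bilinear expression $a^TMb$ on the grounds that $\|M\|\leq1$, which does not by itself give $a^TMb\leq a^Tb$. Their Rademacher bound treats $\tilde\HH$ as a fixed space with $\Tr\Kt\leq nz_0^2$, whereas under leverage sampling the space depends on $S$ and the weights can be arbitrarily large.

We have not treated the refined rates or the Lipschitz continuous losses studied in that paper. Lemma~\ref{lem:approx} does not involve the loss and is available in those settings, but Lemma~\ref{lem:moments} is designed for the squared error and the rate $\mathcal O(1/\sqrt n)$.

\appendix

\section{A Bound on the Exponential Series}\label{app:exp}

In this appendix, $\E$ denotes the expectation over the random matrices.

\begin{lemma}\label{lem:exp}
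Let $T_1,\dots,T_s$ be independent random $n\times n$ matrices with $\|T_i\|\leq a$ and $\|\E T_i\|\leq m$. Then
\[
\big\|\E\exp(T_1+\dots+T_s)\big\|\leq(e^a-a+m)^s .
\]
\end{lemma}

\begin{proof}
Expand the exponential as $\sum_{k\geq0}\frac1{k!}\sum_{i_1,\dots,i_k}T_{i_1}\cdots T_{i_k}$. The norms of the terms sum to at most $e^{sa}$, so we may take expectations term by term. Consider a product in which each index $i$ occurs $k_i$ times. It is linear in each $T_i$ with $k_i=1$, so integrating out these matrices replaces them by their means. The expected product therefore has norm at most $\prod_ic_{k_i}$, where $c_1=m$ and $c_j=a^j$ for $j\neq1$. There are $k!/\prod_ik_i!$ products with these multiplicities, and the total is at most
\[
\sum_{k_1,\dots,k_s\geq0}\ \prod_{i=1}^s\frac{c_{k_i}}{k_i!}=\Big(\sum_{j\geq0}\frac{c_j}{j!}\Big)^s=(e^a-a+m)^s .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

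\begin{proof}
We first show that, with probability at least $1-\delta/12$,
\begin{equation}\label{eq:lower}
\K\preceq4(\Kt+n\lambda\I).
\end{equation}
Write $d=\dl$ and $A=\K+n\lambda\I$, and set
\[
b_i=\sqrt{w(v_i)}\,A^{-1/2}\mathbf z_{v_i},\qquad B=\E_v(b_ib_i^T)=A^{-1/2}\K A^{-1/2},\qquad\rho=\|B\| .
\]
Then $\|b_i\|^2=l_\lambda(v_i)/q(v_i)\leq d$, $\Tr B=\dK$ and $\rho\leq\min\{1,d\}$. The matrices $W_i=(B-b_ib_i^T)/(2d)$ are independent and centered, with spectra in $[-\frac12,\frac{\rho}{2d}]$. Their sum is
\[
W=\frac{s}{2d}\,A^{-1/2}(\K-\Kt)A^{-1/2}\ \preceq\ \frac{s}{2d}\,B .
\]

We shift the spectral interval so that it becomes symmetric. Put $m=\frac{d-\rho}{4d}$ and $a=\frac{d+\rho}{4d}$, so that $0\leq m\leq a\leq\frac12$. Then $T_i=W_i+m\I$ has mean $m\I$ and norm at most $a$. By Lemma~\ref{lem:exp} and the inequality $e^t-1\leq\frac43t$ on $[0,\frac12]$,
\begin{align*}
\|\E_ve^W\|^{1/s}\leq e^{-m}(e^a-a+m)&=1+e^{-m}\int_m^a(e^t-1)\,dt\\
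&\leq1+\tfrac23(a^2-m^2)=1+\frac{\rho}{6d}\leq e^{1/(6d)} .
\end{align*}
Thus the nonnegative variable $\Tr(Be^W)$ has mean at most $\dK e^{s/(6d)}$.

If $W\preceq\frac{3s}{8d}\I$, then $\K-\Kt\preceq\frac34A$, which implies \eqref{eq:lower}. Otherwise $W$ has a unit eigenvector $u$ with eigenvalue above $\frac{3s}{8d}$. In that case $e^W\succeq e^{3s/(8d)}uu^T$, and $W\preceq\frac s{2d}B$ gives $u^TBu\geq\frac34$. Hence $\Tr(Be^W)\geq\frac34e^{3s/(8d)}$. Since $\frac38-\frac16>\frac15$, Markov's inequality and \eqref{eq:s} bound the probability of this case by
\[
\tfrac43\,\dK\,e^{-s/(5d)}\leq\delta/12 .
\]

Now assume \eqref{eq:lower}, take $f\in\HH$, and let $\xi=(\Kt+n\lambda\I)^{-1}\mathbf f$. Then $\theta_f=\Phi^T\xi$ and $\mathbf f-\Phi\theta_f=n\lambda\xi$, so
\[
\E_n(f-\theta_f^T\phi)^2+\lambda\|\theta_f\|^2=n\lambda^2\|\xi\|^2+\lambda\,\xi^T\Kt\xi=\lambda\,\xi^T\mathbf f .
\]
By the reproducing property, the Cauchy--Schwarz inequality and \eqref{eq:lower},
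\[
(\xi^T\mathbf f)^2=\Big\langle f,\sum_j\xi_jk(x_j,\cdot)\Big\rangle_\HH^2\leq\|f\|_\HH^2\,\xi^T\K\xi\leq4\|f\|_\HH^2\,\xi^T\mathbf f .
\]
Therefore $\xi^T\mathbf f\leq4\|f\|_\HH^2$, as required.
\end{proof}

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

\begin{proof}
To treat all coordinates of $\psi$ alike, adjoin two points $\circ$ and $\bullet$ to $\mathcal V$. Let $\mu$ be the measure $p(v)\,dv$ plus a unit mass at each new point. Put $h_\circ=y$, $h_\bullet=\fH(x)$ and $h_v=z(v,x)$. Since $\fH(x)^2\leq k(x,x)\leq z_0^2$, we have $h_u^2\leq c_u$, where $c_\circ=y_0^2$ and $c_u=z_0^2$ otherwise. Note that $\int c_u\,d\mu(u)=\kappa$. For fixed $u$ and $u'$, the variance formula for a sample mean gives
\begin{equation}\label{eq:var}
\E_S\,D(u,u')^2\leq\frac{c_uc_{u'}}n,\qquad\text{where }D(u,u')=\E(h_uh_{u'})-\E_n(h_uh_{u'}) .
\end{equation}

The entries of $\Delta$ are $\Delta_{jk}=\sqrt{\omega_j\omega_k}\,D(u_j,u_k)$, where $(u_j,\omega_j)$ runs through $(\circ,1)$, $(\bullet,1)$ and the $s$ pairs $(v_i,w(v_i)/s)$. Given $S$, the function $D$ is fixed and these pairs are independent. Applying \eqref{eq:weights} to each random index gives
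\[
\E_v\sum_j|\Delta_{jj}|\leq\int|D(u,u)|\,d\mu(u),\qquad
\E_v\sum_{j\neq k}\Delta_{jk}^2\leq\iint D(u,u')^2\,d\mu(u)\,d\mu(u') .
\]
The right-hand sides involve neither $q$ nor $s$. By \eqref{eq:var}, their expectations over $S$ are at most $\kappa/\sqrt n$ and $\kappa^2/n$. Splitting $\Delta$ into its diagonal and off-diagonal parts, we have
\[
\|\Delta\|\leq\sum_j|\Delta_{jj}|+\Big(\sum_{j\neq k}\Delta_{jk}^2\Big)^{1/2},
\]
and Jensen's inequality completes the proof.
\end{proof}

\section{Dependence on the Confidence Level}\label{app:delta}

\paragraph{Plain RFF.} Let $q=p$ and let $s$ be fixed in advance, so that the features are independent of $S$. Condition on the features. In the Frobenius norm, $\|\psi\psi^T\|_F\leq\kappa$. Hence $\E_S\|\Delta\|_F\leq\kappa/\sqrt n$, and changing one example changes $\|\Delta\|_F$ by at most $2\kappa/n$. The inequality of \citet{mcdiarmid} states that a function of $n$ independent variables, each of which can change it by at most $c$, exceeds its mean by $t$ with probability at most $e^{-2t^2/(nc^2)}$. Thus, with probability at least $1-\delta/2$,
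\[
\|\Delta\|\leq\frac{\kappa}{\sqrt n}\Big(1+\sqrt{2\log(2/\delta)}\Big).
\]
The proof of Theorem~\ref{thm:main} uses $\varepsilon$ only through the event $\|\Delta\|\leq\varepsilon$, so the theorem holds with this quantity in place of $\varepsilon$.

\paragraph{Leverage weighted RFF.} Fix $n\geq4$ and $\lambda=1/\sqrt n$, and let $\eta=8\delta\leq\frac12$. Take $\mathcal X=\{0,1\}$ with $P(x=1)=1/n$, and $\mathcal V=\{1,2\}$ with $p$ uniform. Define
\[
z(1,0)=z(1,1)=\sqrt{2\lambda(1-\eta)},\qquad z(2,0)=\sqrt{2\lambda\eta},\qquad z(2,1)=1,
\]
and let the label be the constant $y=\sqrt{\lambda(1-\eta)}$. Then $|z|\leq1$ and $|y|\leq1$. The function $\fH=z(1,\cdot)/\sqrt2$ has norm $1$ and risk $0$. Comparing the regularized objectives with their value $y^2\leq\lambda$ at zero shows that $\fh$ and $\ft$ always have norm at most $1$. All kernel values are at least $\lambda$, so $n\lambda\leq\|\K\|$. Hence the assumptions of \citet{li} hold for every sample. Take $\tilde l=l_\lambda$. Since $\dK\leq2$, the choice $s=\lceil10\log(32/\delta)\rceil$ satisfies \eqref{eq:s}.

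With probability $(1-1/n)^n\geq\frac14$, all the $x_j$ equal $0$. In that case $q=(1-\eta,\eta)$ and $\Kt=\lambda\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the all-ones vector. With overall probability at least $\eta/4=2\delta$, we also have $v_1=2$. All features are nonnegative, so on this event \eqref{eq:ridge} gives
\[
\ft(1)=\frac{y}{2\lambda}\,\phi(1)^T\phi(0)\ \geq\ \frac{y}{2\lambda}\cdot\frac{\sqrt{2\lambda\eta}}{2\eta s}\ \geq\ \frac1{4s\sqrt\eta}.
\]
For small $\delta$ the right-hand side exceeds $2y$, and then $\E(l_{\ft})\geq1/(64ns^2\eta)$. On the other hand, $4\lambda+\E(l_{\fh})\leq6$. Letting $\delta\to0$ shows that any constant in \eqref{eq:li} that depends only on $y_0$, $z_0$ and $\delta$ must be at least of order $1/(\delta\log^2(1/\delta))$. The dependence on $\delta$ in the first row of Table~\ref{tab:bounds} is therefore optimal up to logarithmic factors.

\end{document}
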